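# Starvation Thresholds for Deep Epsilon Greedy Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Epsilon Greedy with a neural network is a common way to learn a policy, and the network is normally trained on everything the policy has seen. One expects convergence whenever the exploration rates $\epsilon_t$ tend to zero and have an infinite sum. We show that this is false. For weight-bounded ReLU networks of any depth, trained to global optimality, $\epsilon_t=t^{-p}$ can give linear regret for every $p>1/2$, even with two actions, affine mean rewards and a constant gap. The network spends its weights on noise in common contexts and keeps none for rare ones. The threshold is sharp, since the method converges for $p<1/2$. With one hidden layer and contexts of intrinsic dimension $d$, the threshold is exactly $(d+3)/(2d+3)$. Over all dimensions, fourth root exploration is optimal and gives regret exponent $3/4$. With weight decay at depth $L$, the best exponent over all exploration and penalty schedules is $1-1/(2L)$. With a Lipschitz bound instead, every vanishing schedule with an infinite sum converges.

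## 1 Introduction and Related Work

A system that learns from its own decisions must sometimes try an action that it believes is worse. Epsilon Greedy does so by acting at random with probability $\epsilon_t$. How small can $\epsilon_t$ be? When reward estimates are kept in a table, it is enough that $\epsilon_t\to0$ and $\sum_t\epsilon_t=\infty$ (Singh et al., 2000), and rates of order $1/t$ can give logarithmic regret (Auer et al., 2002).

Rawson and Balan (2021) asked this question for Deep Epsilon Greedy, which fits one network per action to all of that action's data. They state that $\epsilon_t=t^{-p}$ converges for $0<p\le1$, that *starvation* occurs for $p>1$, and that $p=1/3$ optimizes their bound. They also treat a bound on the weights as equivalent to a Lipschitz bound. Their proof applies an i.i.d. regression bound to training sets selected by the greedy rule. We show that this step cannot be repaired, and we find the correct answers. They depend on how the network is regularized.

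| Training rule | Threshold for $p$ | Choice of $p$ | Regret exponent |
|---|---|---|---|
| Weight bound, any depth | $1/2$ | $1/4$ | $3/4$, best possible |
| Weight decay, depth $L$ | $1/L$ | $1/(2L)$ | $1-1/(2L)$, best possible |
| Lipschitz bound | $1$ | $1/2$ | at most $1/2$ |

The entries are worst cases over the context dimension. For weight decay, the threshold is the point beyond which no power-law penalty gives an exponent below one.

Earlier guarantees for flexible models usually remove the selection effect. They train on exploration rounds only (Langford and Zhang, 2007), use importance weights (Bibaut et al., 2021; Arya and Sriperumbudur, 2023), or refit on i.i.d. epochs (Simchi-Levi and Xu, 2022). Yang and Zhu (2002) use all the data but require a uniformly consistent estimator. Block et al. (2024) bound the error of unweighted least squares on smoothed adaptive data. Our upper bound, Theorem 3.3, is in that spirit and uses standard tools. Known failures include greedy play without exploration (Slivkins et al., 2025) and linear regression with only logarithmic excitation (Lai and Wei, 1982).

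The closest work is Ma et al. (2023, Theorem 3). They show that least squares over a kernel ball can be inconsistent under covariate shift, for a constructed sequence of i.i.d. designs that changes with the sample size. The observation that a norm constraint can do such harm is theirs. We show that a bandit algorithm creates the harmful design by itself and stays in it forever, on one fixed problem and at any depth. We also determine the exploration exponent that prevents this.

Our Lipschitz result uses the local perturbation idea of Schmidt-Hieber and Zamolodtchikov (2024), which Peng (2026) extended to all dimensions. Those papers assume regular i.i.d. designs. Here the design is adaptive and may be arbitrarily unbalanced.

## 2 Algorithm

We study the method of Rawson and Balan (2021) with a general exploration schedule.

> **Algorithm 1: Deep Epsilon Greedy**
>
> **Input:** actions $1,\dots,K$, rates $\epsilon_t\in[0,1]$, initial networks $\Phi_{j,0}$, a training rule.
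>
> **For** $t=1,2,\dots$
> 1. Observe the context $X_t$.
> 2. With probability $\epsilon_t$, *explore* by drawing $D_t$ uniformly. Otherwise take $D_t\in\arg\max_j\Phi_{j,t-1}(X_t)$.
> 3. Receive the reward $Y_t^{D_t}$.
> 4. For each $j$, train $\Phi_{j,t}$ on the rounds $S_j(t)=\{s\le t:D_s=j\}$.

A network of depth $L\ge2$ is
$$f_\theta(x)=W_L\,\sigma(\cdots\sigma(W_1x+v_1)\cdots)+v_L,\qquad \sigma(y)=\max\{y,0\},$$
with any finite widths. We write $\|\theta\|^2$ for the sum of squares of all weights and biases. The *loss* of $f$ is $\sum_{s\in S_j(t)}(Y_s^j-f(X_s))^2$. We consider three training rules.

* **Weight bound.** Return any network with $\|\theta\|\le B$ whose loss is within a constant $\tau\ge0$ of the infimum over such networks.
* **Weight decay.** Return any minimizer of the loss plus $\lambda_t\|\theta\|^2$, where $\lambda_t>0$.
* **Lipschitz bound.** Return any minimizer of the loss among ReLU networks of any depth and width that take values in $[-1,1]$ and are $\Lambda$-Lipschitz for the $\ell_1$ norm.

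Ties may be broken in any measurable way that uses only the observed data and internal randomness.

These rules are well defined. Multiplying the incoming weights, bias and outgoing weights of each unit $i$ in one layer by $\sqrt{c_i}$ changes $\|\theta\|^2$ and the next layer's inputs affinely in $c\ge0$. Taking basic solutions of the resulting linear programs, from the last layer to the first, shows that width $n^{L-1}$ suffices for $n$ samples (compare Jacot et al., 2022). So the first two objectives attain their minima. The third rule minimizes over *all* $\Lambda$-Lipschitz functions into $[-1,1]$, because the clipped extension $\min_s\{f(X_s)+\Lambda\|x-X_s\|_1\}$ is a ReLU network.

## 3 Results

We use two known facts about networks. Throughout, $\zeta_i$ are independent fair signs.

**Theorem 3.1.**

(a) [Golowich et al., 2018, Theorem 1] *Over depth $L$ ReLU networks without biases and with all $\|W_l\|_F\le M$,*
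$$\mathbb E\sup_f\sum_i\zeta_if(x_i)\le(\sqrt{2L\ln2}+1)\,M^L\Big(\sum_i\|x_i\|^2\Big)^{1/2}.$$

(b) [Siegel, 2023, Theorem 3] *On the unit ball of $\mathbb R^d$, every function in the closed symmetric convex hull of $\{\sigma(w\cdot x+v):\|w\|=1,|v|\le1\}$ is uniformly within $C_dn^{-1/2-3/(2d)}$ of an $n$-term combination whose coefficients have $\ell_1$ norm at most $1$.*

Fix $L$ and $B$. A *problem* consists of i.i.d. vectors $(X_t,Y_t^1,\dots,Y_t^K)$ with the following properties.

* Contexts lie in the Euclidean unit ball of $\mathbb R^m$, and rewards lie in $[-1,1]$.
* Each mean $\mu_j(x)=\mathbb E[Y_t^j\mid X_t=x]$ is a depth $L$ network of norm at most $B$.
* Put $\Delta_j=\max_i\mu_i-\mu_j$. At every context in the support some action is suboptimal, and every suboptimal action has $\Delta_j\ge\delta$.

The contexts have *intrinsic dimension $d$* if they lie in finitely many affine subspaces of dimension $d$. Set
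$$r_t=\mathbb E[\Delta_{D_t}(X_t)\mid\text{rounds before }t],\qquad \mathrm{Reg}_T=\sum_{t\le T}\mathbb Er_t,\qquad N_t=\sum_{s\le t}\epsilon_s.$$
Schedules are deterministic and do not depend on the horizon, and we always assume $N_t\to\infty$. Exploration alone forces
$$\mathrm{Reg}_T\ge\delta N_T/K.\tag{1}$$
We write $\xi_s^j=Y_s^j-\mu_j(X_s)$ for the noise and $e_{j,t}=\Phi_{j,t}-\mu_j$ for the error. Constants $c,C>0$ may change from line to line.

**Theorem 3.2 (Starvation).** *Use the weight bound. For $d\ge1$ put*
$$\kappa_d=\frac d{2d+3}\ \text{ if }L=2,\qquad \kappa_d=\frac12-\frac3{4d}\ \text{ if }L\ge3.$$
*Let $0<\kappa<\kappa_d$, and let $N_t=O(t^\alpha)$ with $0<\alpha<1$. For every $\delta$ small enough in terms of $L$ and $B$, there are problems $P_q$, $0<q\le1/2$, with two actions, dimension $2d+2$, affine means and gap $\delta$, such that the following hold.*

(a) *If $\alpha<\kappa$, then for every $\eta>0$ there are $q$ and $t_0$ such that, on $P_q$,*
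$$\mathbb P\big(r_t\ge q\delta/2\ \text{ for all }t>t_0\big)\ge1-\eta.$$

(b) *If $\alpha>\kappa$, then $\sup_q\mathrm{Reg}_T\ge cT^{1+\kappa-\alpha}$ for all large $T$.*

**Theorem 3.3 (Convergence).** *For $t\ge2$,*
$$\mathbb Er_{t+1}\le2\epsilon_{t+1}+C\,\frac{H_t+\sqrt{N_t}}{\delta N_t}$$
*in each of these cases:*

(i) *the weight bound, with $H_t=\sqrt{t\ln t}$;*

(ii) *the weight bound with $L=2$ and intrinsic dimension $d$, with $H_t=t^h$ for any $\frac d{2d+3}<h<\frac12$;*

(iii) *weight decay with $\lambda_t\ge t^{1-1/L}\ln t$, with $H_t=\lambda_t$.*

*The constant depends only on $K,L,B,\tau$, and in case (ii) also on $d$, $h$ and the number of subspaces.*

**Theorem 3.4 (Weight decay).** *Let $\beta_d=1-(1+3/d)/L>0$, and let $\delta$ be small enough in terms of $L$ and $B$. Use weight decay with any schedules $\epsilon_t,\lambda_t$. Suppose $\mathrm{Reg}_T=O(T^\alpha)$, with $0<\alpha<1$, uniformly over two-action problems of dimension $d$ and gap $\delta$. Then $\alpha\ge(1+\beta_d)/2$. If moreover $\epsilon_t=t^{-p}$ and $\lambda_t=t^\ell$, then $\ell\ge\beta_d$ and $\alpha\ge p+\ell$.*

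**Theorem 3.5 (Lipschitz bound).** *Use the Lipschitz bound, and let the means be any $\Lambda$-Lipschitz functions. If $\epsilon_t\to0$, then $r_t\to0$ almost surely, even without a gap. With gap $\delta$,*
$$\mathbb Er_{t+1}\le2\epsilon_{t+1}+C(m,K,\Lambda,\delta)/N_t.$$

Theorems 3.3 to 3.5 are proved in the appendix. We prove Theorem 3.2 here, after four lemmas.

Say that $g$ has *cost* at most $\Gamma$ if, on the unit ball, it is a uniform limit of finite sums $\sum_ia_i\sigma(w_i\cdot x+v_i)$ with $\sum_i|a_i|\,\|(w_i,v_i)\|\le\Gamma$.

**Lemma 3.6.** *Let $\|\theta\|\le R$.*

(a) *The function $f_\theta$ is $R^L$-Lipschitz, and $f_\theta^2\le2R^2(1+R^2)^{L-1}$ on the unit ball.*

(b) *If $x-x'$ has norm at most $1$ and is supported on a coordinate set $I$, then $|f_\theta(x)-f_\theta(x')|\le R^{L-1}\|W_1^I\|_F$. Here $W_1^I$ consists of the columns of $W_1$ in $I$.*

(c) *If $g$ has cost at most $\Gamma$, then $f_\theta+g$ is a uniform limit of depth $L$ networks of squared norm at most $R^2+2L\Gamma^{2/L}$.*

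*Proof of Lemma 3.6.* The Lipschitz bound and (b) follow by multiplying layer norms. If $y_l$ is the norm of the output of layer $l$, then $y_l^2\le R^2(1+y_{l-1}^2)$. This gives the rest of (a).

For (c), split a finite sum into its terms with positive and with negative coefficients. A part of cost $\Gamma'$ is computed by two layers, each of squared norm $\Gamma'$. Up to sign its value is nonnegative, so it passes unchanged through $L-2$ more layers with one unit weight each. By homogeneity, these $L$ layers can be rescaled to squared norm $\Gamma'^{2/L}$ each (as in Neyshabur et al., 2015). Place the two parts in parallel with $f_\theta$. ∎

Fix a cube $Q=[0,r]^d$ with $r\sqrt d\le1/2$. Fix a smooth function $\psi$ with values in $[0,1]$, supported in $(0,1)^d$ and equal to $1$ at the center. For $J=\nu^d$, split $Q$ into $J$ equal cubes, and let $\psi_1,\dots,\psi_J$ be the rescaled copies of $\psi$ on them. The next lemma is a case of a known Sobolev embedding (Bach, 2017; Mao et al., 2024).

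**Lemma 3.7.** *If all $|a_k|\le1$, then $g=\sum_ka_k\psi_k$ has cost at most $C_0J^{1/2+3/(2d)}$, where $C_0=C_0(d,r)$.*

*Proof of Lemma 3.7.* Fourier inversion in polar coordinates gives
$$g(x)=\int_{S^{d-1}}g_w(w\cdot x)\,dw,\qquad g_w(y)=c_d\int_{\mathbb R}|\rho|^{d-1}\hat g(\rho w)e^{i\rho y}\,d\rho.$$
For $|y|\le1$, Taylor's formula reads
$$g_w(y)=g_w(-1)+g_w'(-1)\sigma(y+1)+\int_{-1}^1g_w''(v)\sigma(y-v)\,dv.$$
So the cost of $g$ is at most $C\int\|g_w\|_{H^2(\mathbb R)}\,dw$. By Cauchy–Schwarz and Plancherel, the square of this quantity is at most
$$C\int_{\mathbb R^d}(1+\|y\|^2)^{(d+3)/2}|\hat g(y)|^2\,dy\le C\|g\|_{L^2}\|g\|_{H^{d+3}}\le C\nu^{d+3}.$$
The last step uses the disjoint supports of the $\psi_k$. ∎

**Lemma 3.8.** *In each case of Theorem 3.3, for each $j$ and all $t$ beyond a constant, the following holds with probability at least $1-t^{-2}$. The network $\Phi_{j,t}$ has squared norm at most $2B^2+1$, and*
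$$\sum_{s\in S_j(t)}e_{j,t}(X_s)^2\le CH_t.$$

*Proof of Lemma 3.8, part I.* Under the weight bound, comparing $\Phi_{j,t}$ with $\mu_j$ gives
$$\sum_{s\in S_j(t)}e_{j,t}(X_s)^2\le2\sum_{s\in S_j(t)}\xi_s^j\,e_{j,t}(X_s)+\tau.\tag{2}$$

Condition on all contexts and on the algorithm's internal randomness. Then $\chi_s=\mathbf 1\{D_s=j\}\xi_s^j$ are martingale differences bounded by $2$. Given $\chi$, draw independent signs $\zeta_s$ with means $\chi_s/2$. These signs are themselves martingale differences, so they are independent and fair. Also $\mathbb E[2\zeta\mid\chi]=\chi$.

The function $G(\chi)=\sup_{\|\theta\|\le R}\sum_{s\le t}\chi_sf_\theta(X_s)$ is convex. Jensen's inequality gives $\mathbb Ee^{yG(\chi)}\le\mathbb Ee^{yG(2\zeta)}$ for $y>0$.

Carrying the biases by a constant unit produces a network without biases, with input $(x,1)$ and Frobenius norms at most $\sqrt{1+R^2}$. So Theorem 3.1(a) gives $\mathbb EG(\zeta)\le C(1+R^2)^{L/2}\sqrt t$. By Lemma 3.6(a), changing one sign changes $G(2\zeta)$ by at most $C(1+R^2)^{L/2}$. The bounded differences estimate for the moment generating function, with the symmetry of the class, now gives
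$$\sup_{\|\theta\|\le R}\Big|\sum_{s\in S_j(t)}\xi_s^jf_\theta(X_s)\Big|\le C(1+R^2)^{L/2}\sqrt{t\ln t}\tag{3}$$
with probability at least $1-t^{-3}$. This holds under any training rule. Equations (2) and (3) prove case (i). Cases (ii) and (iii) are in the appendix. ∎

**Lemma 3.9.** *Let a context $b$ have probability $q$. Mark some rounds as* free, *independently of the contexts, so that the expected number marked up to time $t$ is $O(t^\alpha)$. Let $F_t$ count the free rounds $s\le t$ with $X_s=b$. For fixed $c_0>0$ and $0<\kappa\ne\alpha$,*
$$\mathbb P(F_t\ge c_0t^\kappa\text{ for some }t\le T)\le Cq\max\{1,T^{\alpha-\kappa}\}.$$

*Proof of Lemma 3.9.* By Markov's inequality, $\mathbb P(F_{2^{i+1}}\ge c_02^{i\kappa})\le Cq2^{i(\alpha-\kappa)}$. Sum over $2^i\le T$. ∎

*Proof of Theorem 3.2.* The proof compares two uses of a fixed amount of weight. Spent on noise, it lowers the loss by more than $t^\kappa$. Spent on a rare context, it lowers the loss by at most the number of samples there.

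**The problems.** Define $\Gamma$ by
$$2L\Gamma^{2/L}=\big(\delta/(4B^{L-1})\big)^2.\tag{4}$$
Take the side $r$ of $Q$ so small that $\omega=B^Lr\sqrt d$ satisfies
$$a:=2\omega+\sqrt{2\omega}\le\min\{\delta/8,\ \Gamma/4\}.$$
Write a context as $(x,x',u,z)\in\mathbb R^d\times\mathbb R^d\times\mathbb R\times\mathbb R$. The table defines $P_q$. Each $\pm$ is an independent fair sign.

| Context | Probability | Action 1 pays | Action 2 pays |
|---|---|---|---|
| uniform on $A_1=\{(0,x',\frac12,0):x'\in Q\}$ | $(1-q)/2$ | $\delta\pm\frac12$ | $0$ |
| uniform on $A_2=\{(x,0,0,0):x\in Q\}$ | $(1-q)/2$ | $-\delta$ | $\pm\frac12$ |
| $b=(0,0,\frac12,\frac12)$ | $q$ | $\delta$ | $2\delta$ |

The means are $\mu_1=\delta(4u-1)$ and $\mu_2=4\delta z$. By the construction in Lemma 3.6(c), they are networks of squared norm at most $2L(9\delta)^{2/L}$. We take $\delta\le1/4$ small enough that this is at most $B^2$.

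Action $j$ is optimal on $A_j$, and action 2 is optimal at $b$. All gaps equal $\delta$. Every network of norm at most $B$ varies by at most $\omega$ on each $A_j$. Let $o_j$ be the point of $A_j$ with $x=x'=0$.

No constant below depends on $q$. We say that a statement holds *eventually* if the probability that it fails at some $t\ge t_0$ tends to zero as $t_0\to\infty$, uniformly in $q$. The conclusion of Lemma 3.8 holds eventually.

**Step 1: eventually $|e_{j,t}|\le a$ on $A_j$.** Let $n$ count the plays of $j$ on $A_j$ up to time $t$, and let $\bar\xi$ be their average noise. Round $s$ produces such a play by exploration with probability at least $\epsilon_s/8$, independently over rounds. So $n$ eventually exceeds any constant. Actions are chosen before the noise is seen, so the noises of these plays, listed in order, are i.i.d. Hence $|\bar\xi|$ is eventually below any positive constant.

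Action $j$ has no noise elsewhere. With $y=|e_{j,t}(o_j)|$, Equation (2) gives
$$n(y-\omega)_+^2\le2n|\bar\xi|y+n\omega+\tau.$$
Since $y$ is bounded, eventually $(y-\omega)_+^2\le2\omega$. This proves the claim.

**Step 2: action $j$ receives almost all of $A_j$.** Let $i$ be the other action, and let $M_t$ count its plays on $A_j$. Suppose Step 1 and Lemma 3.8 hold from time $t_1$ on.

If the greedy rule picks $i$ at a point of $A_j$ in round $s+1>t_1$, then at that point
$$\Phi_{i,s}\ge\Phi_{j,s}\ge\mu_i+\delta-a.$$
So $e_{i,s}\ge\delta-a-\omega\ge\delta/2$ on all of $A_j$, and Lemma 3.8 gives $M_s\le C\sqrt{s\ln s}$. Apply this to the last such round up to $t$. After it, $M$ grows only through exploration, and the number of exploration rounds is eventually at most $2N_t$. Thus $M_t\le t_1+C\sqrt{t\ln t}+2N_t$, and eventually $M_t\le t/\ln t$.

**Step 3: spare weight can be spent on noise.** We claim that eventually there is a function $g_j$ of cost at most $\Gamma/2$, vanishing on the support outside $A_j$, such that adding $g_j$ to $\Phi_{j,t}$ lowers its loss by at least $t^\kappa+\tau$.

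By the definition of $\kappa_d$, we can choose $h<1$ with $\frac12-\frac{3h}{2d}>\kappa$, where $h>\frac d{2d+3}$ if $L=2$ and $h>\frac12$ if $L\ge3$. Put $J=\lceil t^{h/d}\rceil^d$. The contexts have intrinsic dimension $d$. So Lemma 3.8, used with a slightly smaller exponent when $L=2$, eventually gives
$$\sum_{s\in S_j(t)}e_{j,t}(X_s)^2\le CH_t,\qquad H_t=o(J).\tag{5}$$

Regard $\psi_1,\dots,\psi_J$ as functions of $x'$ if $j=1$ and of $x$ if $j=2$. They vanish at $0$, hence on the support outside $A_j$. Define
$$Z_k=\sum_{s\le t}\xi_s^j\psi_k(X_s),\qquad Z_k'=\sum_{s\le t,\ D_s\ne j}\xi_s^j\psi_k(X_s).$$

The sum $Z_k$ has i.i.d. centered terms. It satisfies $\mathbb EZ_k^2\ge ct/J$ and $\mathbb EZ_k^4\le3(\mathbb EZ_k^2)^2+\mathbb EZ_k^2$. Hölder's inequality gives $\mathbb E|Z_k|\ge3c_1\sqrt{t/J}$ for a constant $c_1>0$. One round changes $\sum_k|Z_k|$ by at most $1$. By McDiarmid's inequality,
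$$\sum_k|Z_k|\ge2c_1\sqrt{tJ}$$
except with probability $e^{-cJ}$.

Next we bound the unobserved part. For fixed signs $a_k$ and $y>0$, the process $\exp(y\sum_ka_kZ'_k-y^2M_t)$ is a supermartingale. A union bound over the $2^J$ sign choices gives $\sum_k|Z_k'|\le yM_t+2J/y$ except with probability $e^{-J}$. Take $y=\sqrt{J\ln t/t}$. By Step 2, the bound is at most $3\sqrt{tJ/\ln t}$. The failure probabilities are summable in $t$, so eventually
$$\sum_k|Z_k-Z_k'|\ge c_1\sqrt{tJ}.\tag{6}$$

Now set
$$g_j=\gamma\sum_k\operatorname{sign}(Z_k-Z_k')\,\psi_k,\qquad\gamma=\frac\Gamma{2C_0}J^{-1/2-3/(2d)}.$$
Its cost is at most $\Gamma/2$ by Lemma 3.7. By (5), (6) and Cauchy–Schwarz, adding it lowers the loss by
$$\sum_{s\in S_j(t)}\Big[2\big(\xi_s^j-e_{j,t}(X_s)\big)g_j(X_s)-g_j(X_s)^2\Big]\ge2c_1\gamma\sqrt{tJ}-2\gamma\sqrt{CtH_t}-\gamma^2t.$$
The second term on the right is of smaller order than the first because $H_t=o(J)$. So is the third, because $h>d/(2d+3)$ implies $t=o(J^{2+3/d})$. The first term has order $t^{1/2-3h/(2d)}$, and the claim follows.

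**Step 4: the rare context is ignored.** Let $k_t$ count the plays of action 2 at $b$. Suppose Steps 1 and 3 hold at time $t$ for both actions. We claim that
$$k_t<t^\kappa\quad\Longrightarrow\quad\Phi_{2,t}(b)<\delta/2<\Phi_{1,t}(b).\tag{7}$$

Suppose $\Phi_{2,t}(b)\ge\delta/2$. Step 1 gives $\Phi_{2,t}(b)-\Phi_{2,t}(o_2)\ge\delta/4$. Set the first-layer columns for $x',u,z$ to zero. By Lemma 3.6(b) and (4), this frees squared norm at least $2L\Gamma^{2/L}$. The new function is unchanged on $A_2$ and equals $\Phi_{2,t}(o_2)$ on $A_1\cup\{b\}$. Add to it
$$g_2-2\Phi_{2,t}(o_2)\,\sigma(u),$$
which has cost at most $\Gamma/2+2a\le\Gamma$. By Lemma 3.6(c), the result is a uniform limit of networks of norm at most $B$.

This function equals $\Phi_{2,t}+g_2$ on $A_2$ and $0$ on $A_1\cup\{b\}$. Its loss is zero on $A_1$ and at most $k_t$ at $b$. So its total loss is below that of $\Phi_{2,t}$ by at least $t^\kappa+\tau-k_t>\tau$. This contradicts the training rule.

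Suppose next that $\Phi_{1,t}(b)\le\delta/2$. Then $\Phi_{1,t}(o_1)-\Phi_{1,t}(b)\ge\delta/4$. Setting the column for $z$ to zero again frees squared norm at least $2L\Gamma^{2/L}$. It changes nothing on $A_1\cup A_2$, and it moves the prediction at $b$ to $\Phi_{1,t}(o_1)$, which is closer to the reward $\delta$. Adding $g_1$ then lowers the loss by more than $\tau$, another contradiction. This proves (7).

**Step 5: the error persists.** Choose $t_0$ so that, for every $q$, (7) holds at all $t\ge t_0$ with probability at least $1-\eta/2$. Mark the first $t_0$ rounds and all exploration rounds as free.

Suppose also that $F_t<t^\kappa$ for all $t\le T$. Then $k_t\le F_t$ for all $t\le T$, by induction. This is trivial up to $t_0$. Afterwards, (7) makes action 1 the greedy choice at $b$, so $k_t$ grows only in free rounds. Consequently $r_t\ge q\delta/2$ for $t_0<t\le T$.

If $\alpha<\kappa$, Lemma 3.9 lets us fix one $q$ for which $F_t<t^\kappa$ holds at all times with probability at least $1-\eta/2$. This proves (a). If $\alpha>\kappa$, take $\eta=1/2$ and $q=cT^{\kappa-\alpha}$ with $c$ small. Then $\mathrm{Reg}_T\ge(T-t_0)q\delta/4$, which proves (b). ∎

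Theorems 3.2(a) and 3.3 together locate the threshold.

**Corollary 3.10.** *Use the weight bound and $\epsilon_t=t^{-p}$ with $0<p\le1$. If $p<1/2$, then $\mathbb Er_t\to0$ on every problem. If $p>\frac12+\frac3{4d}$, some problem of dimension $2d+2$ has linear regret. For $L=2$ and intrinsic dimension $d$, every problem has $\mathbb Er_t\to0$ when $p<\frac{d+3}{2d+3}$, and some problem has linear regret when $p>\frac{d+3}{2d+3}$.*

In particular, $\epsilon_t=1/t$ fails in dimension 6 at every depth. In dimension 784, that of an MNIST image, the threshold lies between $0.5$ and $0.502$.

**Remark 3.11.** On $n$ i.i.d. samples, the weight-bounded estimator has mean squared error $O(\sqrt{\ln n/n})$, by the proof of Theorem 3.3. This is the only property of the predictor used by Rawson and Balan (2021). Our theorem is therefore a counterexample to their Corollary 3.5, and to their Theorem 3.2 when read for any network with that rate. Their argument does apply when only exploration rounds are used for training.

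Unlimited width is not needed for the counterexample. For $L=2$, Maurey's sampling argument (Barron, 1993) replaces a network by $w$ of its rescaled units, without increasing the norm and with expected loss increase at most $nB^4/w$. So exact least squares with $\Theta(n)$ parameters obeys our training rule with a constant $\tau$.

Define the *regret exponent* as the infimum of those $\alpha$ such that, for every $m,K,\delta$, the worst-case regret is $O(T^\alpha)$.

**Corollary 3.12.** *Let $\epsilon_t=t^{-p}$ with $0<p\le1$.*

(a) *Under the weight bound, the exponent is $\min\{1,\max\{1-p,\ p+\frac12\}\}$. Its minimum is $3/4$, at $p=1/4$. No exploration schedule of any form does better.*

(b) *Under weight decay with $\lambda_t=t^\ell$, the exponent is $1$ if $\ell<1-1/L$, and $\min\{1,\max\{1-p,\ p+\ell\}\}$ if $\ell>1-1/L$. The choice $p=1/(2L)$, $\lambda_t=t^{1-1/L}\ln(t+1)$ gives exponent $1-1/(2L)$. No pair of schedules does better.*

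(c) *Under the Lipschitz bound with $\Lambda\ge B^L$, the choice $p=1/2$ gives regret $O(\sqrt T)$.*

*Proof of Corollary 3.12.* The upper bounds follow by summing Theorems 3.3 and 3.5 over $t$. The lower bound $1-p$ is (1).

For (a), apply Theorem 3.2(b) with $\alpha=\max\{1-p,1/2\}$, then let $\kappa\uparrow\kappa_d$ and $d\to\infty$. Now suppose an arbitrary schedule has worst-case regret $O(T^\alpha)$ with $1/2\le\alpha<1$. Then $N_t=O(t^\alpha)$ by (1), so Theorem 3.2(b) gives $\alpha\ge1+\kappa_d-\alpha$. Letting $d\to\infty$ gives $\alpha\ge3/4$.

For (b), let $d\to\infty$ in Theorem 3.4. ∎

Under the weight bound, cubic root exploration has exponent $5/6$. Discarding the greedy data lowers this to at most $2/3$, by the argument of Rawson and Balan. So the extra data, although correctly labelled, cost a polynomial factor.

## 4 Summary

Infinite exploration does not make Deep Epsilon Greedy converge. In a weight-bounded network, exploration must compete with the noise in the greedy data, and in high dimension it needs about $\sqrt t$ rounds out of the first $t$ to do so. Weight decay needs about $t^{1-1/L}$ rounds. A Lipschitz bound constrains each region separately, and any unbounded amount of exploration is then enough.

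These results concern global training objectives and make no claim about gradient descent or about weight bounds that grow with time. The lower bounds are asymptotic, and we report no experiments. For $L\ge3$ in a fixed dimension $m$, the weight bound threshold is located only to within $O(1/m)$, and convergence exactly at the threshold is left open. The constant in Theorem 3.5 grows at least exponentially with $m$ in our proof.

## Appendix

When $j$ and $t$ are fixed, an unmarked sum runs over $s\in S_j(t)$, functions in it are evaluated at $X_s$, and we write $\xi=\xi_s^j$ and $e=e_{j,t}$.

*Proof of Lemma 3.8, part II.*

**Case (ii).** Let $\mathcal G=\{f_\theta-\mu_j:\|\theta\|\le B\}$, restricted to the support. On each affine subspace, $\mathcal G$ lies in a fixed multiple of the hull in Theorem 3.1(b). Indeed, each unit is either a multiple of a generator or affine on the ball, and affine functions are combinations of generators.

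Put $\gamma=2h/(1-h)$, so that $2d/(d+3)<\gamma<2$. Rounding the parameters in Theorem 3.1(b) shows that $\mathcal G$ has uniform $\rho$-nets of log size at most $C\rho^{-\gamma}$. Take $\rho=t^{-(1-h)/2}$, so that $\rho^{-\gamma}=t\rho^2=t^h$. For $g\in\mathcal G$, let $g_i$ be a nearest point in a $2^{-i}\rho$-net.

Given the context, the noise lies in an interval of length 2. By Hoeffding's lemma, $\exp\sum(\xi g_0/4-g_0^2/32)$ is a supermartingale for each fixed $g_0$. Apply a union bound over the first net, and Azuma's inequality with a union bound at each finer scale. With probability at least $1-t^{-2}$, for all $g$ and all $i\ge1$,
$$\sum\xi g_0\le\tfrac18\sum g_0^2+Ct^h,\qquad\sum\xi(g_i-g_{i-1})\le C2^{-i}\rho\sqrt{t\,2^{i\gamma}t^h}=C2^{-i(1-\gamma/2)}t^h.$$
Sum over $i$ and use $\sum g_0^2\le2\sum g^2+2t^h$. This gives $\sum\xi g\le\frac14\sum g^2+Ct^h$. Taking $g=e$ in (2) proves case (ii).

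**Case (iii).** Let $y=1+\|\theta\|^2$ for the trained network. Comparison with $\mu_j$ gives
$$\sum e^2+\lambda_ty\le\lambda_t(B^2+1)+2\sum\xi e.\tag{8}$$
Since $2\xi e-e^2\le4$, we have $y\le B^2+1+4t/\lambda_t\le Ct^{1/L}$. Apply (3) at $R=B$ and at the $O(\ln t)$ dyadic values of $1+R^2$ in this range. For large $t$, with probability at least $1-t^{-2}$,
$$2\sum\xi e\le Cy^{L/2}\sqrt{t\ln t}\le Cy\,t^{1-1/L}\sqrt{\ln t}\le\lambda_ty/2.$$
Now (8) gives $y\le2B^2+2$ and $\sum e^2\le(B^2+1)\lambda_t$. ∎

*Proof of Theorem 3.3.* Fix $j$. Let $I_s$ indicate that round $s$ explores and picks $j$. The pairs $(I_s,X_s)$ are independent over rounds, and $I_s$ is independent of $X_s$.

Let $g$ range over the functions $f_\theta-\mu_j$ with $\|\theta\|^2\le2B^2+1$. This class is uniformly bounded and contains $0$. Symmetrization, contraction and Theorem 3.1(a) give
$$\mathbb E\sup_g\Big[\frac{N_t}K\,\mathbb E_Xg(X)^2-\sum_{s\le t}I_sg(X_s)^2\Big]\le C\,\mathbb E\Big(\sum_{s\le t}I_s\Big)^{1/2}\le C\sqrt{N_t}.$$
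Let $E$ be the event that Lemma 3.8 holds for all actions. Every round with $I_s=1$ is in $S_j(t)$, so
$$\mathbb E\big[\mathbf 1_E\,\mathbb E_Xe_{j,t}(X)^2\big]\le C(H_t+\sqrt{N_t})/N_t.$$

If $i$ is greedy and $*$ is optimal at $x$, then $\Delta_i\le|e_{i,t}|+|e_{*,t}|$ there. The gap gives $\Delta_i\le\Delta_i^2/\delta\le(2/\delta)\sum_je_{j,t}^2$. Exploration adds at most $2\epsilon_{t+1}$ to the expected regret, and the complement of $E$ adds at most $2Kt^{-2}$. The latter term and the small values of $t$ are absorbed into $C$. ∎

*Proof of Theorem 3.4.* We take $\delta\le1/4$ small enough that the means below have norm at most $B$.

**Step 1: small penalties must be rare.** Fix $0<\beta<\beta_d$. We claim that
$$\#\{t\le T:\lambda_t<t^\beta\}=O(T^\alpha).\tag{9}$$
Given a large $n$, choose $J=\nu^d$ between $4n$ and $2^{d+2}n$. Let the context be uniform on the centers $x_1,\dots,x_J$ of the cubes in Lemma 3.7. Action 1 pays $0$ and action 2 pays $\delta\pm\frac12$. Weight decay gives $\Phi_{1,t}\equiv0$.

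Fix $t\in[n,2n)$ with $\lambda_t<t^\beta$. The expected number of centers that have appeared exactly once, and with negative noise, is $\frac t2(1-1/J)^{t-1}\ge n/4$. Action 1 has been played $O(n^\alpha)$ times in expectation. So, in expectation, at least $n/4-o(n)$ centers carry exactly one sample of action 2, with reward at most $-1/4$.

Let $n_k$ and $\bar y_k$ be the number and the average of the rewards of action 2 at $x_k$, with $\bar y_k=0$ if $n_k=0$. By Lemmas 3.6(c) and 3.7, $\sum_k\bar y_k\psi_k$ is a uniform limit of networks of squared norm at most $Cn^{1-\beta_d}$. Comparison with this function gives
$$\sum_kn_k\big(\Phi_{2,t}(x_k)-\bar y_k\big)^2\le C\lambda_tn^{1-\beta_d}=o(n).$$
Hence $\Phi_{2,t}<0$ at $n/4-o(n)$ or more centers in expectation, and $\mathbb Er_{t+1}\ge c$. The problem depends only on $n$. So the number of such $t$ in $[n,2n)$ is at most $\mathrm{Reg}_{2n}/c=O(n^\alpha)$. Summing over dyadic $n$ proves (9). In particular, $\lambda_t=t^\ell$ requires $\ell\ge\beta_d$.

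**Step 2: a large penalty hides a rare context.** Let the context be the first coordinate vector $b$ with probability $q\le1/2$, and $0$ otherwise. There is no noise. Action 1 always pays $\delta$. Action 2 pays $2\delta$ at $b$ and $0$ at $0$. At time $t$, let $n\ge1$ count the plays of action 1, let $k$ count the plays of action 2 at $b$, and write $\lambda=\lambda_t$.

For action 1, the network with only an output bias $\delta n/(n+\lambda)$ has objective $n\delta^2\lambda/(n+\lambda)$. Also $|\Phi_{1,t}(b)-\delta|\le|\Phi_{1,t}(0)-\delta|$, since otherwise setting $W_1=0$ would lower the objective. So the error at $b$ is at most every training residual in absolute value, and
$$\Phi_{1,t}(b)\ge\delta\Big(1-\sqrt{\tfrac\lambda{n+\lambda}}\Big)\ge\frac{\delta\min\{n,\lambda\}}{4\lambda}.$$

For action 2, comparison with the zero network gives both $\lambda\|\theta\|^2\le4\delta^2k$ and $\lambda\|\theta\|^2\le4\delta k\,\Phi_{2,t}(b)$. If $k\le\lambda$, then $\|\theta\|\le1$, and Lemma 3.6(a) gives $\Phi_{2,t}(b)^2\le2^L\|\theta\|^2$. Therefore
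$$\Phi_{2,t}(b)\le2^{L+2}\delta k/\lambda.$$
So action 1 is the greedy choice at $b$ whenever $k<2^{-L-4}\min\{n,\lambda\}$.

Moreover, $n\ge t/8$ eventually, in the uniform sense used for Theorem 3.2. Indeed, context $0$ eventually occurs at least $t/4$ times. By the assumed regret bound and Markov's inequality, the probability that action 2 is played there more than $2^i/8$ times by round $2^{i+1}$ is $O(2^{i(\alpha-1)})$, which is summable. Fix $t_0$ so that $n\ge t/8$ for all $t\ge t_0$ with probability at least $3/4$.

**Step 3: counting.** Let $0<\beta\le1$ be such that only $o(T)$ times $t\le T$ have $\lambda_t<t^\beta$. Mark round $t+1$ as free if it explores, if $\lambda_t<t^\beta$, or if $t<t_0$. Suppose the expected number of free rounds up to $t$ is $O(t^{\alpha_0})$, and take any $\alpha'>\max\{\alpha_0,\beta\}$.

Apply Lemma 3.9 with $\kappa=\beta$, $c_0=2^{-L-7}$ and $q=cT^{\beta-\alpha'}$, where $c$ is small. The induction in Step 5 of Theorem 3.2 then shows the following with probability at least $1/2$. Action 1 is greedy at $b$ after every time $t\in[t_0,T]$ with $\lambda_t\ge t^\beta$. Hence $\mathrm{Reg}_T\ge cT^{1+\beta-\alpha'}$. Letting $\alpha'$ decrease and using $\alpha<1$, we get
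$$\alpha\ge1+\beta-\alpha_0.$$

For general schedules, (1) and (9) allow $\alpha_0=\alpha$ and any $0<\beta<\beta_d$. This gives $\alpha\ge(1+\beta_d)/2$. For power laws, take $\beta=\min\{\ell,1\}$ and let $\alpha_0\downarrow1-p$. This gives $\alpha\ge p+\min\{\ell,1\}$, and hence $\alpha\ge p+\ell$ because $\alpha<1$. ∎

*Proof of Theorem 3.5.* Clip each $\mu_j$ to $[-1,1]$, which changes nothing on the support. Fix $j$ and $0<a\le1$. The main step is to show that the number of large training errors stays bounded, however much data arrive. Precisely, there is a random variable $V_j$ with $\mathbb EV_j\le C(m,\Lambda,a)$ and
$$\#\{s\in S_j(t):|e_{j,t}(X_s)|>a\}\le V_j\qquad\text{for all }t.\tag{10}$$

**One scale.** Fix $t$, and let $n(u)$ count the $s\in S_j(t)$ with $e(X_s)>u$. For $u\ge a/2$ put $\varphi=(e-u)_+$. The function $\Phi_{j,t}-\varphi=\min\{\Phi_{j,t},\mu_j+u\}$ is $\Lambda$-Lipschitz with values in $[-1,1]$, so its loss is at least that of $\Phi_{j,t}$. Expanding the squares gives $\sum\varphi(\varphi+2u-2\xi)\le0$. Hence
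$$\sum\varphi\,(a/2-\xi)\le0.\tag{11}$$

For $0<\rho\le1$, partition the unit ball into at most $C\rho^{-m}$ cells of $\ell_1$ diameter at most $\rho/(2\Lambda)$. Then $e$ varies by at most $\rho$ on each cell. For a cell $A$, let
$$Z_A=\sup_{t'\ge0}\ \sum_{s\in S_j(t'),\ X_s\in A}(\xi_s^j-a/4).$$
The exponential of $a/2$ times this sum is a supermartingale. Ville's inequality gives $\mathbb P(Z_A>y)\le e^{-ay/2}$, so $\mathbb EZ_A\le2/a$.

Let $n_A$ count the training points in $A$, and put $\varphi_A=\inf_A\varphi\le2$. On $A$ we have $0\le\varphi-\varphi_A\le\rho\,\mathbf 1\{e>u\}$. Since $a/2-\xi\ge-2$, Equation (11) gives
$$\frac a4\sum_A\varphi_An_A\le2\rho\,n(u)+2\sum_AZ_A.$$
Put $w=\rho(1+16/a)$. A cell containing a point with $e>u+w$ has $\varphi_A\ge16\rho/a$. Therefore
$$n(u+w)\le\tfrac12n(u)+U,\qquad U=\frac1{2\rho}\sum_AZ_A.\tag{12}$$
The variable $U$ does not depend on $t$, and $\mathbb EU\le C\rho^{-m-1}$.

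**All scales.** Take $\rho_k=\rho_02^{-k/(2m+2)}$, with corresponding $w_k$ and $U_k$. Choose $\rho_0$ so that $\sum_{k\ge0}w_k=a/2$, and set $u_k=a/2+\sum_{i\ge k}w_i$. By (12), $n(u_k)\le n(u_{k+1})/2+U_k$. Since $n(\cdot)\le t$, iterating gives
$$n(a)=n(u_0)\le\sum_{k\ge0}2^{-k}U_k.$$
The right side does not depend on $t$. It has finite mean because $\mathbb EU_k\le C2^{k/2}$. Negative errors are handled symmetrically, and (10) follows.

**Regret.** Use the partition with $\rho=a$. Suppose that, for every $j$, a cell contains more than $V_j$ training points of action $j$. By (10), all errors are then at most $2a$ on that cell, so the greedy action loses at most $4a$ there.

Since $N_t\to\infty$, every cell of positive probability almost surely receives infinitely many exploration samples of every action. If $\epsilon_t\to0$, it follows that $\limsup_tr_t\le4a$ almost surely. Let $a\to0$ along a sequence to get the first claim.

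With gap $\delta$, take $a=\delta/5$, so that the greedy action is optimal on such a cell. If a cell has probability $\pi>0$, its number of exploration samples of action $j$ has mean $y=\pi N_t/K$ and variance at most $y$. By Chebyshev's and Markov's inequalities, this number is at most $V_j$ with probability at most $(4+2\mathbb EV_j)/y$. Multiply by $2\pi$ and sum over cells and actions. The greedy part of $\mathbb Er_{t+1}$ is then at most $C/N_t$, and exploration adds at most $2\epsilon_{t+1}$. ∎
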